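# Provable Limits of Regularization: The Imitation Gap of Regularized Adversarial Imitation Learning Has Exponent $1/2+\Theta(1/\sqrt H)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the return of policies learned by regularized adversarial imitation learning (AIL). Zhou et al. (2026) showed that a quadratic reward penalty and KL policy regularization give a $\widetilde{\mathcal O}(1/K+1/N)$ *regularized* dual gap from $K$ episodes and $N$ demonstrations, even for stochastic experts. We determine how much of this acceleration reaches the *ordinary* imitation gap. In tabular MDPs with horizon $H$, two actions and $S\gtrsim\log N$ states, the worst-case expected imitation gap of the regularized solution, at the best temperature, is
$$H\,(S/N)^{1/2+\Theta(1/\sqrt H)}$$
up to logarithmic factors. Regularization thus beats the exponent $1/2$, but only by $\Theta(1/\sqrt H)$. Once $H\ge\log^2N$, the gap is $\Theta(H\sqrt{S/N})$, while behavior cloning attains $\widetilde{\mathcal O}(H^2S/N)$. The lower bound holds with unlimited interaction and no regularization bias. It uses a chain of decisions that amplifies a missing mass of order $S/N$ to its square root. The upper bound follows from a higher-integrability estimate for Bellman residual minimization, which limits such amplification in every MDP.

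## 1 Introduction

Imitation learning (IL) aims to match an expert's return under a reward that the learner never observes. Behavior cloning fits the expert's actions. AIL fits the expert's occupancy measure, by training a policy against a reward that separates the two agents. Practical AIL methods penalize this reward and add an entropy bonus to the policy (Ho and Ermon, 2016; Al-Hafez et al., 2023).

Zhou et al. (2026) gave these regularizers a statistical justification. Their algorithm, Dually Regularized AIL, drives a regularized dual gap to zero at rate $\widetilde{\mathcal O}(1/K+1/N)$, without requiring a deterministic expert. They caution that this need not give the same rate for the unregularized problem, and point to regularization bias and the dependence on the regularization parameters.

There is good reason to hope that the rate does transfer. In tabular MDPs, an expected imitation gap of $\widetilde{\mathcal O}(1/N)$ is achievable for every stochastic expert (Rajaraman et al., 2020). A quadratic penalty also makes the matching loss smooth, and smooth estimators usually have bias $\mathcal O(1/N)$. However, the flow constraints couple all states, so an error on rarely visited states can move the policy on frequently visited ones. This leads to the question:

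> *How much of the fast regularized rate survives in the return of the learned policy?*

We answer it for tabular MDPs and the full reward class. Our contributions are as follows.

**A lower bound without regularization bias.** Theorem 1 gives an instance with expected imitation gap $\Omega\big(H(S/N)^{1/2+C/\sqrt H}\big)$. Its expert is the uniform reference policy itself. In particular, no bound $\mathrm{poly}(H,S)\,N^{-1/2-\epsilon}$ holds for any fixed $\epsilon>0$.

**A matching upper bound.** Theorem 2 shows that, at small temperature, the exponent is at least $1/2+c/\sqrt H$ for every MDP and expert. So the reward penalty does have a provable benefit in the ordinary criterion, and $\Theta(1/\sqrt H)$ is its size.

Both results also cover GAIL with clipped logits, and both carry over to the output of Dually Regularized AIL after polynomially many episodes.

## 2 Related Work

Table 1 lists the closest guarantees.

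**Table 1.** Worst-case rates in two-action tabular MDPs with unlimited interaction.

| Method | Expert | Criterion | Rate |
|---|---|---|---|
| Mimic-Emp (Rajaraman et al., 2020) | General | Expected IL gap | $\widetilde{\mathcal O}(H^2S/N)$ |
| Unregularized AIL (Swamy et al., 2022; Xu et al., 2022) | Det. | IL gap | $\Theta(H\sqrt{S/N})$ |
| Regularized AIL (Zhou et al., 2026) | General | Reg. dual gap | $\widetilde{\mathcal O}(HS/N)$ |
| **Regularized AIL (this paper)** | **General** | **Expected IL gap** | $\widetilde\Theta\big(H(S/N)^{1/2+\Theta(1/\sqrt H)}\big)$ |

**Lower bounds for occupancy matching.** Swamy et al. (2022) and Xu et al. (2022) prove square-root lower bounds for matching in total variation. These are the closest earlier results. They rely on the kink of the absolute value, which lets arbitrarily small sampling noise change the learner's actions. A quadratic reward penalty removes the kink, so our lower bound needs a different mechanism.

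**Guarantees for regularized objectives.** Xu et al. (2020) bound the value gap of GAIL by the square root of an $f$-divergence. Applied to a divergence of order $1/N$, this gives the exponent $1/2$, which Theorem 2 improves. Schlaginhaufen and Kamgarpour (2026) prove fast rates for entropy-regularized inverse RL, measured in trajectory KL risk.

**Stochastic experts.** Foster et al. (2024) and Li et al. (2026) give variance-dependent bounds for general function classes, with square-root worst cases. For the expected gap in tabular MDPs, Mimic-Emp shows that no such information-theoretic barrier exists. The slow rate proved here is caused by the objective.

## 3 Preliminaries

Consider an MDP with $S$ states, $A$ actions, horizon $H$, kernels $P_h$ and fixed initial state $s_1$. Write $z=(h,s,a)$ and $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$. A Markov policy $\pi$ has occupancy $d^\pi(z)=\Pr_\pi(s_h=s,a_h=a)$. The expert $\pi^E$ has occupancy $d^E$, and $\hat d^E$ is the empirical occupancy of $N$ independent expert trajectories. For a true reward $r^\star$ with values in $[0,1]$, the imitation gap is
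$$\operatorname{IG}(\pi):=\langle d^E-d^\pi,r^\star\rangle .$$

**The regularized objective.** Fix $\alpha,\tau>0$ and $\omega\in(0,1)$, and take the uniform reference policy. Up to an additive constant, the empirical payoff of Zhou et al. (2026) is
$$\widehat{\mathcal L}(\pi,r)=\langle\hat d^E-d^\pi,r\rangle-\frac\alpha2\big\langle\omega\hat d^E+(1-\omega)d^\pi,\,r^2\big\rangle+\tau\langle d^\pi,\log(A\pi)\rangle .$$
Maximizing over all rewards with values in $[-1,1]$ gives
$$F(\pi)=\sum_z\hat d^E(z)\,f\!\left(\frac{d^\pi(z)}{\hat d^E(z)}\right)+\tau\langle d^\pi,\log(A\pi)\rangle,\tag{1}$$
where
$$f(x)=\max_{|r|\le1}\Big\{(1-x)r-\frac\alpha2\big(\omega+(1-\omega)x\big)r^2\Big\}.\tag{2}$$
A term with $\hat d^E(z)=0$ equals $\kappa\,d^\pi(z)$, where $\kappa:=\lim_{x\to\infty}f'(x)$.

**The regularized solution.** Let $\hat\pi$ minimize $F$. Its occupancy is unique (Lemma 1) and is the limit of the occupancies returned by Dually Regularized AIL as $K\to\infty$ (Corollary 2).

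## 4 A Hard Instance

The instance has two actions, and the expert plays each with probability $1/2$ everywhere. Let $\phi\in(0,1/2]$ be a small constant, fixed in Appendix C. Set
$$T=H-2,\qquad \Lambda=1+\alpha\tau,\qquad J=\lfloor S/2\rfloor,$$
$$\theta=\max\Big\{\sqrt{\Lambda/T},\,2\sqrt{J/N}\Big\},\qquad b=2-\frac{4\Lambda}{T\theta},\qquad \rho=\frac{1-b\theta}{2b(1+\theta)} .$$
The hypotheses of Theorem 1 ensure $\theta\le1/20$, so $b\approx2$ and $\rho\approx1/4$. Let $k\ge0$ be the largest integer with
$$\nu:=\theta^2b\rho^k/4\ \ge\ J/N .$$

Besides $s_1$, there are *junctions* $0,\dots,k$, *lanes* $0,\dots,k+1$, a *sink*, and $J$ *rare states*. Lanes, rare states and the sink are absorbing. The two actions differ only at junctions.

**Part I: A chain of levers.** From $s_1$, the process moves to junction $j$ with probability $m_j=\theta\rho^j$. The remaining mass is split equally between lane $0$ and the sink. At junction $j$:

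- Action 1 leads to lane $j$.
- If $j<k$, action 2 leads to lane $j+1$ or the sink, each with probability $1/2$.
- If $j=k$, action 2 leads to the *last group* with probability $\theta b/2$, and otherwise to the sink.

**Part II: Rare states.** A trajectory entering the last group goes to lane $k+1$ with probability $1-\phi$, and otherwise to a uniformly random rare state. The expert enters the last group with probability $\nu$.

Most rare states are absent from the data, so the learner wants to send less mass to them. It does so by favoring action 1 at junction $k$, which overfills lane $k$. To relieve that lane, junction $k-1$ must move twice as much mass, and so on. Going up the chain, masses grow by a factor of about four per level and displacements by about two. A displacement of order $\nu$ at the bottom becomes one of order $\sqrt\nu$ at the top.

Each junction is penalized for one stage and each lane for $T$ stages. This imbalance costs a fraction $\Theta(\theta)$ of the displacement per level, which is the source of the term $1/\sqrt H$ in the exponent.

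## 5 Theoretical Analysis

Our results hold for every objective of the form (1) whose loss satisfies the following condition.

**Assumption 1 (Bounded and locally quadratic).** The function $f$ is convex and continuously differentiable on $[0,\infty)$. For some $\alpha,\Gamma>0$, we have $|f'|\le\Gamma$ and
$$|\alpha f'(x)-(x-1)|\le\Gamma(x-1)^2\qquad\text{for }x\in[1/2,2].$$

The loss (2) qualifies, with $\Gamma$ depending only on $\alpha$. Indeed, its maximizer is $r(x)=\operatorname{clip}_{[-1,1]}\frac{1-x}{\alpha(\omega+(1-\omega)x)}$, and $f'(x)=-r(x)-\frac{\alpha(1-\omega)}2r(x)^2$. GAIL with logits restricted to $[-1,1]$ qualifies with $\alpha=2$, since there $f'(x)=\log\frac{2\bar x}{1+\bar x}$ with $\bar x=\operatorname{clip}_{[1/e,e]}(x)$.

Throughout, $c,C>0$ depend only on $(\alpha,\Gamma)$ and may change from line to line. Expectations are over the demonstrations unless stated otherwise.

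**Theorem 1 (Lower bound).** Let Assumption 1 hold, and let $0<\tau\le1$, $H\ge C$, $S\ge C\log N$ and $N\ge CS$. On the instance of Section 4, there is a reward $r^\star$, independent of the data, such that
$$\mathbb E\operatorname{IG}(\hat\pi)\ \ge\ c\,H\,(S/N)^{1/2+C/\sqrt H}.$$
If also $H\ge\log^2(N/S)$, then $\operatorname{IG}(\hat\pi)\ge cH\sqrt{S/N}$ with probability at least $0.9$.

**Theorem 2 (Upper bound).** Let Assumption 1 hold and put $\epsilon=SA/N+\tau\log A$. For every MDP, expert and reward $r^\star$,
$$\big|\mathbb E\operatorname{IG}(\hat\pi)\big|\ \le\ C\min\Big\{H\epsilon^{1/2},\ H^{5/2}\epsilon^{1/2+c/\sqrt H}\Big\}.$$

Let $\mathfrak G(\tau)$ be the supremum of $\mathbb E\operatorname{IG}(\hat\pi)$ over two-action MDPs with $S$ states and horizon $H$, experts, and true rewards.

**Corollary 1 (The exponent).** For $H,S,N$ as in Theorem 1,
$$cH\Big(\frac SN\Big)^{\frac12+\frac C{\sqrt H}}\ \le\ \inf_{\tau>0}\mathfrak G(\tau)\ \le\ CH\Big(\frac SN\Big)^{\frac12+\frac c{\sqrt H}}\log^3\frac NS .$$
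If $H\ge\log^2(N/S)$, then $\inf_{\tau>0}\mathfrak G(\tau)=\Theta(H\sqrt{S/N})$.

**Corollary 2 (Dually Regularized AIL).** Fix $\alpha,\omega$ and let $\tau\le1$. Run Algorithm 1 of Zhou et al. (2026) for $K$ episodes with the uniform reference, full tabular classes, ridge parameter $1$ and failure probability $1/K$. Its output $\bar\pi_K$ satisfies
$$\mathbb E\big|\operatorname{IG}(\bar\pi_K)-\operatorname{IG}(\hat\pi)\big|\le\frac{\mathrm{poly}(H,S,A,\log K)}{\tau\sqrt K},$$
where the expectation includes the online episodes. Hence the expectation bounds of both theorems hold for $\bar\pi_K$ once $K\ge\mathrm{poly}(H,S,A,N,1/\tau)$.

**Remark 1 (Regularization bias is not the obstacle).** In Theorem 1 the expert equals the reference, so $(\pi^E,0)$ is an exact saddle point of the population objective. Fix $\tau$, take $K$ large, and let $H\ge\log^2N$. The same output then has regularized dual gap $\widetilde{\mathcal O}(HS/N)$, by Zhou et al. (2026), and imitation gap $\Omega(H\sqrt{S/N})$. On this instance, the fast per-stage rate is the square of the slow one.

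**Remark 2 (Comparison with cloning).** On the same instance, Mimic-Emp has expected gap zero and standard deviation $\mathcal O(H/\sqrt N)$. Indeed, given the junction counts $n_j$, its gap is a sum of independent centered terms with variances at most $H^2m_j^2/n_j$ (zero if $n_j=0$), and $\mathbb E[n_j^{-1};n_j\ge1]\le2/(Nm_j)$. So for $H\ge\log^2N$, regularized AIL is worse by a factor $\sqrt S$ in probability as well.

**Remark 3 (Scope).** The reward penalty is fixed, as in the fast rate of Zhou et al. (2026), and we do not cover schedules with $\alpha\to0$. The bounds match for two actions. We do not determine the dependence on $A$, the sharp constant in the exponent, or the rate when $S\ll\log N$.

## 6 Proof Sketch

Write $p=d^E$, $\hat p=\hat d^E$ and $q=d^{\hat\pi}$. For a state function $V$ with $V_{H+1}=0$, define
$$(BV)(h,s,a)=V_h(s)-[P_hV_{h+1}](s,a).$$
Both proofs use the residual $w=r^\star-BV$ of the $L^2(p)$ projection of the true reward onto the range of $B$.

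Subtracting $BV$ from a reward does not change the imitation gap, so the gap equals $\langle p-q,w\rangle$. The gradient of $F$ at $q$ lies in the range of $B$, so it is orthogonal to $w$. For small $\tau$, this gradient is $(q-\hat p)/(\alpha p)$ to first order. Therefore
$$\operatorname{IG}(\hat\pi)=\underbrace{\langle p-\hat p,w\rangle}_{\text{mean zero}}+\langle\text{second-order remainder},w\rangle .$$
The remainder has expected mass $\mathcal O(SA/N)$ per stage. The rate is decided by how large $w$ can be where the remainder lives.

For the lower bound, Lemma 3 computes $w$ explicitly, with a correction for $\tau$. On the rare states it has size $\nu^{-1/2+\mathcal O(\theta)}$, and the remainder there has a definite sign. Their contribution is of order $\phi$, while all other remainders are of order $\phi^2$.

For the upper bound, Lemma 4 shows that the projection is bounded in $L^{2+c/\sqrt H}(p)$. We test the normal equations with $|V|^\eta V$. The resulting error is $\eta$ times the one-step fluctuation of $V$. This fluctuation exceeds $BV$ by a factor of only $\sqrt H$, although $V$ itself can exceed it by a factor $H$. So the error is absorbed when $\eta\le c/\sqrt H$, and truncating $V$ finishes the proof.

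## 7 Conclusion

We determined how far the fast rate of regularized AIL extends to the expected return of the learned policy. For stochastic experts, the worst-case exponent is $1/2+\Theta(1/\sqrt H)$, and the gain over unregularized AIL disappears at horizon $\log^2N$. An inverse-$N$ return guarantee for such experts requires changing the empirical objective, since neither more interaction nor a different temperature provides one.

## Appendix A: Additional Related Work

Splitting a minimum-divergence estimator into a centered linear term and a second-order bias is classical. Newey and Smith (2004) do this for a fixed model, whereas we need bounds uniform over MDPs.

Lemma 4 is an analogue of the higher-integrability theorem of Meyers (1963) for elliptic equations. Testing with a small power of the solution and bounding the resulting commutator is also an idea from elliptic regularity; see Iwaniec and Sbordone (1994). In this analogy, our instance plays the role of the unbounded solution of De Giorgi (1968). Lemma 1 is the standard Gibbs characterization from KL-regularized RL.

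## Appendix B: Properties of the Regularized Solution

**Proof conventions.** We use $p,\hat p,q,B$ from Section 6. Products of functions are pointwise, and $p(s)=\sum_ap(s,a)$ with the stage suppressed. Telescoping gives $\langle d^\pi,BV\rangle=V_1(s_1)$, so
$$\langle q-p,BV\rangle=0\quad\text{for every }V.\tag{3}$$
Let $\delta(x,y)=(\sqrt x-\sqrt y)^2$. Since $\delta(x,y)\le(x-y)^2/y$ for $y>0$,
$$\mathbb E\,\delta(\hat p(z),p(z))\le1/N .\tag{4}$$
Define $\gamma=f'(q/\hat p)$, with $\gamma=\kappa$ where $\hat p=0$, and put
$$\ell=\log(A\hat\pi),\qquad\lambda=\gamma+\tau\ell .$$

**Lemma 1 (Optimality condition).** After redefining $\hat\pi$ on unreachable states, $\lambda=-BU$ for some $U$ with $\|U\|_\infty\le\Gamma H$. Moreover, $F(\pi)-F(\hat\pi)\ge\tau\operatorname{KL}(\mathbb P^\pi\|\mathbb P^{\hat\pi})$ for every Markov $\pi$, where $\mathbb P^\pi$ is the trajectory law.

*Proof.* Both terms of (1) are convex functions of $d^\pi$. The first is continuously differentiable, with gradient $\gamma$ at $q$. Hence $\hat\pi$ also minimizes $G(\pi)=\langle d^\pi,\gamma+\tau\log(A\pi)\rangle$, and $F(\pi)-F(\hat\pi)\ge G(\pi)-G(\hat\pi)$. Starting from $U_{H+1}=0$, define
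$$U_h(s)=\tau\log\frac1A\sum_a\exp\frac{-\gamma(h,s,a)+[P_hU_{h+1}](s,a)}\tau,\qquad\pi^\circ=\frac1A\exp\frac{-\gamma-BU}\tau .$$
Then $\pi^\circ$ is a policy, $\|U\|_\infty\le\Gamma H$, and
$$G(\pi)=-U_1(s_1)+\tau\operatorname{KL}(\mathbb P^\pi\|\mathbb P^{\pi^\circ}).$$
So $\mathbb P^{\hat\pi}=\mathbb P^{\pi^\circ}$, and we may take $\hat\pi=\pi^\circ$. ∎

**Lemma 2 (Linearization).** We have $\kappa\ge c$. At every $z$,
$$|\alpha p\gamma-(q-\hat p)|\le C\big(\delta(\hat p,p)+\delta(q,p)\big),\tag{5}$$
$$(q-p)\gamma\ge c\,\delta(q,p)-C\,\delta(\hat p,p).\tag{6}$$

*Proof.* Assumption 1 and monotonicity of $f'$ give $\operatorname{sign}(x-1)f'(x)\ge c\min\{|x-1|,1\}$. In particular $\kappa\ge c$. Also, $\delta(x,1)$ is comparable to $(x-1)^2$ on $[1/2,2]$, and to both $|x-1|$ and $1+x$ elsewhere. Taking $x=q/\hat p$, we obtain
$$\hat p\gamma^2\le C\delta(q,\hat p),\qquad|\alpha\hat p\gamma-(q-\hat p)|\le C\delta(q,\hat p),\qquad(q-\hat p)\gamma\ge c\,\delta(q,\hat p).$$
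These also hold when $\hat p=0$, where $\gamma=\kappa$ and $\delta(q,0)=q$.

Since $|\hat p-p|\le2\sqrt{\hat p\,\delta(\hat p,p)}+\delta(\hat p,p)$ and $|\gamma|\le\Gamma$, the first inequality gives
$$|(\hat p-p)\gamma|\le C\sqrt{\delta(\hat p,p)\,\delta(q,\hat p)}+C\delta(\hat p,p).$$
Combining this with the second and third inequalities proves (5) and (6), by AM–GM and the triangle inequality for $\sqrt\delta$. ∎

## Appendix C: Proof of Theorem 1

### C.1 Technical Lemma

The hypotheses give $\theta\le1/20$. Since $\Lambda/T\le\theta^2$, we have $2-4\theta\le b\le2$, and therefore
$$\tfrac15\le\rho\le\tfrac13,\qquad\rho b\le\tfrac12,\qquad e^{-6\theta}\le1-5\theta\le\rho b^2\le\tfrac1{1+\theta}.\tag{7}$$
As $\theta^2b/4\ge J/N$, the integer $k$ exists, and
$$J/N\le\nu\le5J/N,\qquad k\le\log(N/J).\tag{8}$$
The instance uses $2k+5+J\le S$ states. Lane $0$ and the sink each have expert mass at least $1/4$ from stage 2 on.

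**Lemma 3 (Amplified direction).** Let $W=b^k/\theta$. There are deterministic functions $w,g$ of $z$, with $-3\le g\le4$, that have the following properties. Here $\tilde w$ equals $\Lambda w$ at junctions and $w$ elsewhere.

1. $\langle pw,BV\rangle=0$ for every $V$.
2. $\langle d^\pi-p,\tilde w\rangle=\langle d^\pi-p,g\rangle$ for every $\pi$.
3. $\|w\|_\infty=W$, and $w=W$ on rare states. Away from junctions, $w$ does not depend on the action.
4. $\langle p,w^2\rangle\le CH$ and $\nu W\ge c\,(S/N)^{1/2+C/\sqrt H}$.

### C.2 Main Proof

Take $r^\star=(g+3)/7$, so that $7\operatorname{IG}(\hat\pi)=\langle p-q,g\rangle$. The expert has full support, so only triples with $p(z)>0$ matter. Let $\mathcal Z$ consist of those whose state is not rare. There are at most $2(k+3)H$ of them. Define
$$\mathcal E(\mu)=\sum_{\mathcal Z}\delta(\mu,p),\qquad\mathcal K=\sum_{\mathcal Z}p\,(e^\ell-1-\ell)\ge0 .$$
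Since $\pi^E$ is uniform,
$$p(s,a)\big(e^{\ell(s,a)}-1\big)=p(s)\big(\hat\pi(a|s)-\tfrac12\big).\tag{9}$$
This sums to zero over $a$, so $\mathcal K=-\sum_{\mathcal Z}p\ell$.

The constants in Steps 1–3 do not depend on $\phi$. We assume $S\ge C\phi^{-2}\log N$, which becomes the stated hypothesis once $\phi$ is fixed. By (4) and (8),
$$\mathbb E\,\mathcal E(\hat p)\le2(k+3)H/N\le\phi^2T\nu .\tag{10}$$

**Step 1: The gradient on rare states.** Both actions at a rare state have the same transition. By Lemma 1, $\lambda$ takes a single value $\lambda(s)$ there. One of $\ell(s,1),\ell(s,2)$ is nonnegative and the other is nonpositive, so $\lambda(s)$ lies between $\gamma(s,1)$ and $\gamma(s,2)$. Thus $|\lambda(s)|\le\Gamma$, and $\lambda(s)=\kappa$ if no demonstration visits $s$.

A given rare state is visited with probability at most $N\phi\nu/J\le5\phi$. Summed over stages, the rare states have expert mass $\phi T\nu$. Hence
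$$\mathbb E\Big|\sum_{\rm rare}p\lambda-\kappa\phi T\nu\Big|\le10\,\Gamma\phi^2T\nu .\tag{11}$$

**Step 2: The rest of the instance moves little.** Let $\xi=2\hat\pi(2\mid\text{junction }k)\in[0,2]$. Then $q(s)=\xi p(s)$ on lane $k+1$ and on every rare state. By Cauchy–Schwarz, $\delta(x+x',y+y')\le\delta(x,y)+\delta(x',y')$. So lane $k+1$ alone gives
$$\mathcal E(q)\ge T(1-\phi)\nu(\sqrt\xi-1)^2\ge T\nu(\xi-1)^2/12 .\tag{12}$$
By (3) and Lemma 1, $\langle q-p,\lambda\rangle=0$. Using (6) and $\sum_{\mathcal Z}q\ell\ge0$, we get
$$0\ \ge\ c\,\mathcal E(q)-C\mathcal E(\hat p)+\tau\mathcal K-\Gamma\phi T\nu|\xi-1| .$$
By (12), $\phi T\nu|\xi-1|\le\phi\sqrt{12\,T\nu\,\mathcal E(q)}$. AM–GM and (10) now yield
$$\mathbb E\big[\mathcal E(\hat p)+\mathcal E(q)+\tau\mathcal K+\phi T\nu|\xi-1|\big]\le C\phi^2T\nu .\tag{13}$$

**Step 3: Testing the optimality condition against $w$.** Lemma 1 and parts 1 and 3 of Lemma 3 give
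$$\alpha\sum_{\mathcal Z}pw\gamma+\alpha\tau\sum_{\mathcal Z}pw\ell=-\alpha W\sum_{\rm rare}p\lambda .\tag{14}$$
Write $X\simeq Y$ when $\mathbb E|X-Y|\le C\phi^2T\nu W$, and put $Z=\sum_{\mathcal Z}(p-\hat p)w$. By (5) and (13),
$$\alpha\sum_{\mathcal Z}pw\gamma\simeq\sum_{\mathcal Z}(q-p)w+Z .$$

Replacing $\ell$ by $e^\ell-1$ changes the second term of (14) by at most $\alpha W\tau\mathcal K$. At a junction, $q(s)=p(s)$, so (9) equals $(q-p)(s,a)$. At any other state, (9) sums to zero against $w$. Therefore
$$\alpha\tau\sum_{\mathcal Z}pw\ell\simeq(\Lambda-1)\sum_{\rm junctions}(q-p)w .$$

So the left side of (14) is $\simeq\sum_{\mathcal Z}(q-p)\tilde w+Z$. By part 2 of Lemma 3 and (13),
$$\sum_{\mathcal Z}(q-p)\tilde w=\langle q-p,g\rangle-W\phi T\nu(\xi-1)\simeq\langle q-p,g\rangle .$$
Applying (11) to the right side of (14), we conclude that
$$\langle p-q,g\rangle=\alpha\kappa\phi\,T\nu W+Z+R,\qquad\mathbb E|R|\le C_1\phi^2T\nu W,\tag{15}$$
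where $C_1$ depends only on $(\alpha,\Gamma)$.

**Step 4: Conclusion.** Fix $\phi=\min\{1/2,\alpha\kappa/(80C_1)\}$ and let $M_0=\alpha\kappa\phi T\nu W$. Then $\mathbb EZ=0$ and $\mathbb E|R|\le M_0/80$. The expectation bound follows from (15) and part 4 of Lemma 3.

If $H\ge\log^2(N/S)$, then $M_0\ge cH\sqrt{S/N}$. Since $Z$ is a centered average over $N$ independent trajectories, $\mathbb EZ^2\le H\langle p,w^2\rangle/N\le CH^2/N$. For $S\ge C$, the inequalities of Chebyshev and Markov show that each of $|Z|>M_0/4$ and $|R|>M_0/4$ has probability at most $0.05$. Outside these events, $7\operatorname{IG}(\hat\pi)\ge M_0/2$. ∎

### C.3 Proof of Lemma 3

At junction $j$, set $w=-b^j/\theta$ for action 1 and $w=b^j/\theta$ for action 2. Set $w=0$ elsewhere in stages 1 and 2, and set $g=0$ throughout these stages.

Let $I$ be the flow of $pw$ from the junctions into the sink. By (7), $0\le I\le\frac12\sum_j(\rho b)^j\le1$. Let $p_0,p_*\ge1/4$ be the expert masses of lane $0$ and the sink at stage 3. At stages $h\ge3$, define:

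| State | $w$ | $g$ |
|---|---|---|
| lane $0$ | $-1/(2p_0)$ | $w-1$ |
| lane $j$, $1\le j\le k$ | $b^j$ | $0$ |
| lane $k+1$ and rare states | $W$ | $0$ |
| sink | $I/p_*$ | $w$ |

Then $-3\le g\le4$. Part 3 holds because $W\ge20$.

*Part 1.* We must check that, at each state and stage, the sum of $pw$ over actions equals its inflow. Both vanish at stages 1 and 2, and nothing changes after stage 3.

At stage 3, lane $0$ has inflow $-m_0/(2\theta)=-1/2$ and the sink has inflow $I$, as required. The last group is fed by a single action, on which $w=W$. For lane $j$ with $1\le j\le k$, the condition is
$$\frac{m_{j-1}}4\cdot\frac{b^{j-1}}\theta-\frac{m_j}2\cdot\frac{b^j}\theta=\Big(\frac{m_{j-1}}4+\frac{m_j}2\Big)b^j .$$
This is equivalent to $1/b-2\rho=\theta(1+2\rho)$, which is the definition of $\rho$.

*Part 2.* Regard $\tilde w-g$ as a reward. At stages $h\ge3$ it equals $b^j$ on lane $j$ for $0\le j\le k$, $W$ on the last group, and $0$ on the sink. At every junction $j$, including $j=k$, the two actions have values
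$$\Big(T-\frac\Lambda\theta\Big)b^j\qquad\text{and}\qquad\Big(\frac\Lambda\theta+\frac{Tb}2\Big)b^j .$$
These agree by the definition of $b$. Hence all policies have the same return under $\tilde w-g$.

*Part 4.* By (7), $\sum_j(\rho b^2)^j\le2/\theta$. So the junctions contribute at most $2/\theta^2\le2T$ to $\langle p,w^2\rangle$. Lane $j\in\{1,\dots,k\}$ has mass at most $5\theta\rho^j$, so these lanes contribute at most $10$ per stage. The last group contributes $\nu W^2\le1$ per stage, and lane $0$ and the sink together contribute at most $16$.

Finally, (7) and (8) give $\nu W^2=\frac b4(\rho b^2)^k\ge\frac14(J/N)^{6\theta}$. Therefore
$$\nu W=\sqrt\nu\sqrt{\nu W^2}\ge\tfrac12(J/N)^{1/2+3\theta}.$$
Now use $\theta\le C/\sqrt H+2\sqrt{J/N}$, the bound $J\ge S/3$, and $\inf_{0<x\le1}x^{6\sqrt x}>0$. ∎

## Appendix D: Proof of Theorem 2

### D.1 Technical Lemma

Let $V$ minimize $\langle p,(r^\star-BV)^2\rangle$, with $V=0$ on states of zero expert mass, and put $w=r^\star-BV$. These functions are deterministic, and the normal equations read
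$$\langle pw,BV'\rangle=0\quad\text{for every }V'.\tag{16}$$
Let $\mathbf E$ denote expectation over one expert trajectory and an independent uniform stage $h\in[H]$, with corresponding norms $\|\cdot\|_n$. Write
$$z=(h,s_h,a_h),\qquad v=V_h(s_h),\qquad v'=V_{h+1}(s_{h+1}).$$

**Lemma 4 (Higher integrability).** There is a universal $c_0\in(0,1/2]$ such that $\|v\|_t\le CH$ for $t=2+c_0/\sqrt H$.

### D.2 Main Proof

We may assume $\epsilon\le1$, since $|\operatorname{IG}|\le H$. In this section, $\mathcal E(\mu)=\sum_z\delta(\mu,p)$ runs over all triples.

We have $\langle q-p,\lambda\rangle=0$ and $\langle q,\ell\rangle\ge0$. Also $|\ell|\le-\ell+2\log A$, because $\ell\le\log A$. Thus
$$\langle q-p,\gamma\rangle+\tau\langle p,|\ell|\rangle\le2\tau H\log A .$$
Together with (4) and (6), this gives
$$\mathbb E\big[\mathcal E(\hat p)+\mathcal E(q)+\tau\langle p,|\ell|\rangle\big]\le CH\epsilon .\tag{17}$$
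The first bound of the theorem follows, because $\sum_z|q-p|\le\sqrt{4H\mathcal E(q)}$ by Cauchy–Schwarz.

For the second bound, take $M\ge1$ and let $V^M=\operatorname{clip}_{[-M,M]}V$ and $w^M=r^\star-BV^M$. Then $\|w^M\|_\infty\le3M$. By (3), $\langle q-p,r^\star\rangle=\langle q-p,w^M\rangle$. By (16) and Lemma 1, $\langle p\lambda,w\rangle=0$. Hence
$$\langle q-p,r^\star\rangle=\langle\hat p-p,w^M\rangle+\langle q-\hat p-\alpha p\lambda,\,w^M\rangle+\alpha\langle p\lambda,\,w^M-w\rangle .$$

The first term has mean zero. By (5) and (17), the second has expected absolute value at most $CMH\epsilon$. For the third, $\|\lambda\|_\infty\le2\Gamma H$, and Lemma 4 gives
$$\langle p,|w^M-w|\rangle\le2H\,\mathbf E\big[|v|;\,|v|>M\big]\le CH^{1+t}M^{1-t}.$$
Therefore $|\mathbb E\operatorname{IG}(\hat\pi)|\le C(MH\epsilon+H^{2+t}M^{1-t})$. Choosing $M=H^{1+1/t}\epsilon^{-1/t}$ yields $CH^{2+1/t}\epsilon^{1-1/t}$. Finally, $1/t\le1/2$ and $1-1/t\ge1/2+c_0/(5\sqrt H)$. ∎

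### D.3 Proof of Lemma 4

Constants in this proof are universal and independent of $c_0$. Let $\eta=c_0/\sqrt H$, so that $t=2+\eta$ and $H^\eta\le3$. Define
$$y=BV(z)=v-\mathbf E[v'\mid z],\qquad D^2=\mathbf E[(v'-v)^2\mid z],\qquad\sigma^2=v^2+\mathbf E[v'^2\mid z].$$
Then $|y|\le D\le\sqrt2\,\sigma$ and $\sigma\le3\max\{|v|,D\}$.

The value $V_h(s_h)$ is the conditional expectation of the sum of $BV$ over the remaining stages. So Jensen's inequality and $V_{H+1}=0$ give
$$\|v'\|_n\le\|v\|_n\le H\|y\|_n\qquad(n\ge1).\tag{18}$$
Since $BV$ is an orthogonal projection of $r^\star$, we have $\|y\|_2\le1$. Consequently $\mathbf E\sigma^\eta\le(2H^2)^{\eta/2}\le C$.

Put $X=\mathbf E[\sigma^\eta y^2]$, which is finite. Then $\mathbf E|y|^t\le2X$, so by (18) it suffices to show $X\le C$.

**Step 1: Fluctuations cost one factor of $H$.** For real $u,d$, Taylor's formula gives
$$|u+d|^t-|u|^t-t|u|^\eta ud=t(t-1)d^2\int_0^1(1-x)|u+xd|^\eta\,dx\ \ge\ c\,d^2\max\{|u|,|d|\}^\eta .$$
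The inequality holds because $|u+xd|\ge\frac18\max\{|u|,|d|\}$ on a subset of $[0,1/2]$ of measure at least $1/4$.

Take $u=v$ and $d=v'-v$. By Jensen's inequality, the conditional expectation of the right side given $z$ is at least $cD^2\max\{|v|,D\}^\eta\ge c\,\sigma^\eta D^2$. Now use $\mathbf E|v'|^t\le\mathbf E|v|^t$, Hölder's inequality and (18):
$$\mathbf E[\sigma^\eta D^2]\le C\,\mathbf E\big[|v|^{t-1}|y|\big]\le CH^{1+\eta}\,\mathbf E|y|^t\le CHX .\tag{19}$$

**Step 2: A commutator bound.** Let $\widetilde V=|V|^\eta V$. We claim that
$$\big|B\widetilde V(z)-\sigma^\eta y\big|\le C\eta\,\sigma^\eta D .\tag{20}$$
Both sides vanish if $\sigma=0$, and both are homogeneous of degree $1+\eta$ in $V$. So we may assume $\sigma=1$. The left side is then $|\Psi(v)-\mathbf E[\Psi(v')\mid z]|$, where $\Psi(u)=u(|u|^\eta-1)$. Since $\eta\le1/2$,
$$|\Psi(u)|\le\eta\,|u|\,\big|\log|u|\big|\max\{1,|u|^\eta\}\le C\eta(1+u^2),$$
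and $|\Psi'(u)|\le C\eta$ for $1/4\le|u|\le2$. There are two cases.

- If $|v|<1/2$, then $D\ge(\sqrt3-1)/2$, and the growth bound gives (20).
- If $1/2\le|v|\le1$, then $|\Psi(u)-\Psi(v)|\le C\eta(|u-v|+|u-v|^2)$ for all $u$. This follows from the derivative bound when $|u-v|\le1/4$ and from the growth bound otherwise. So the left side of (20) is at most $C\eta(D+D^2)\le C\eta D$.

**Step 3: Absorption.** Apply (16) with $V'=\widetilde V$, which gives $\mathbf E[(r^\star-y)B\widetilde V]=0$. By (20), Cauchy–Schwarz and (19),
$$X\le\mathbf E\big[\sigma^\eta|y|\big]+C\eta\,\mathbf E\big[\sigma^\eta(1+|y|)D\big]\le C\sqrt X+C\eta\sqrt H\,\big(\sqrt X+X\big).$$
Choose $c_0=\eta\sqrt H$ so that $Cc_0\le1/2$. Then $X\le C\sqrt X$, and hence $X\le C$. ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1.* For $\tau\le1$, the lower bound is Theorem 1. For $\tau>1$, take a single state, an expert that always plays action 1, and $r^\star=\mathbf 1\{a=1\}$. By Lemma 1, $\hat\pi_h(2)\ge e^{-2\Gamma}\hat\pi_h(1)$ at every stage, so $\operatorname{IG}(\hat\pi)\ge cH$.

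For the upper bound, apply Theorem 2 with $\tau=1/N$. If $H\le\log^2(N/S)$, use its second bound together with $H^{3/2}\le\log^3(N/S)$. Otherwise use its first bound, and note that $(S/N)^{1/\sqrt H}\ge1/e$. This observation also proves the last claim. ∎

*Proof of Corollary 2.* Appendix C of Zhou et al. (2026) splits the regret into reward stability, learner sampling error, expert sampling error and planning error. The stability bound is deterministic, and the learner-sampling and planning bounds hold conditionally on the demonstrations. Neither these three bounds nor the decomposition uses that $d^E$ is the occupancy of a policy.

Condition on the demonstrations and replace $d^E$ by $\hat d^E$. The expert sampling error becomes nonpositive, and the other three terms are unchanged. For full tabular classes, completeness holds, the generalized eluder dimensions are at most $SA(2+\log K)$, and the log covering numbers are $\mathcal O(SA\log(2K))$. Their bounds therefore give, with probability at least $1-1/K$,
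$$\sup_r\sum_{i=1}^K\widehat{\mathcal L}(\pi_i,r)-\inf_\pi\sum_{i=1}^K\widehat{\mathcal L}(\pi,r_i)\le\frac{\mathrm{poly}(H,S,A,\log K)}\tau,$$
where $(\pi_i,r_i)$ are the iterates.

Let $\pi'$ be the Markov policy with the same occupancy as $\bar\pi_K$. By convexity in the occupancy, the supremum is at least $KF(\pi')$. The infimum is at most $KF(\hat\pi)$. Lemma 1 and Pinsker's inequality give
$$|\operatorname{IG}(\bar\pi_K)-\operatorname{IG}(\hat\pi)|\le H\sqrt{\frac{F(\pi')-F(\hat\pi)}{2\tau}}\le\frac{\mathrm{poly}(H,S,A,\log K)}{\tau\sqrt K}.$$
The failure event adds at most $H/K$ to the expectation. ∎
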